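# MINIMAX ESTIMATION OF AN ARBITRARY SYMMETRIC DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $F$ be symmetric about an unknown point and otherwise arbitrary. We estimate $F$ from a random sample when the loss is a continuous nondecreasing function, of at most exponential growth, of the sup norm or an $L_p(F)$ norm of the normalized error. A mixture of two symmetrized empirical distribution functions is shown to be locally asymptotically minimax at every symmetric $F$, with no assumption of a density or of finite Fisher information. The same estimator is asymptotically minimax over the class of all symmetric distributions. For Cramér–von Mises loss the limiting minimax risk is $1/24+1/\pi^2$, and the hyperbolic secant law is least favorable. For this loss and class, which includes discrete laws, no symmetrization about a single estimated center is asymptotically minimax. Finally, the shape can be estimated as well as if the center were known in $n^{-1/2}$-Hellinger neighborhoods of every symmetric $F$, but not uniformly over all symmetric $F$.

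*AMS subject classifications.* Primary 62G05, 62C20; secondary 62G20, 62G30.

*Key words and phrases.* Asymptotically minimax estimators, distribution functions, center of symmetry, infinite Fisher information.

## 1. Introduction and main results.

The theorem of Dvoretzky, Kiefer and Wolfowitz (1956) is a global one: no estimator of a continuous distribution function (d.f.) has an asymptotically smaller maximum risk than the empirical distribution function (e.d.f.). Millar (1979) showed that under symmetry about a given point, the e.d.f. should be symmetrized about that point. When the center is unknown, one may symmetrize about an estimate of it, as in Schuster (1975) and Hinkley (1976).

Lo (1985) proved that this procedure, with a version of Stone's (1975) adaptive estimator of the center, is locally asymptotically minimax. His theorem assumes finite Fisher information and a bounded loss of Kolmogorov type, and it concerns Hellinger balls of radius $c/\sqrt n$. He also showed that in these balls the shape (the d.f. recentered at zero) can be estimated as well as if the center were known. The later treatments in Bickel, Klaassen, Ritov and Wellner (1993) and Klaassen and Putter (2005) are likewise local and assume finite information.

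Three questions remain, and we know of no earlier answer to them.

(I) Can one estimator be efficient at every symmetric d.f., including those with infinite information or with no density?

(II) Which estimator is asymptotically minimax over *all* symmetric d.f.'s, and what is its risk?

(III) How far does adaptive estimation of the shape extend?

Results on estimating the center do not settle these questions. Stone's theorem allows infinite information, but an error of $o(n^{-1/2})$ in the center need not give an error of $o(n^{-1/2})$ in a d.f. that is not Lipschitz. Moreover, adaptive estimators of the center do not converge uniformly (Klaassen, 1978). Finite-sample bounds for the center were obtained by Gupta, Lee and Price (2023) in terms of a smoothed information, and by Compton and Valiant (2025) and Wang and Gao (2026) under shape constraints. Compton and Valiant also showed that the two-point testing rate is unattainable in general. We shall see that for $F$ itself a sharp uniform theory exists.

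Let $\mathscr S$ be the class of d.f.'s symmetric about some point, and $\mathscr S_c$ the subclass of continuous ones. We observe $X_1,\dots,X_n$, i.i.d. from a member of $\mathscr S$. Put $I(F)=\int (f'/f)^2f\,dx$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. Define

$$e_F=f/\sqrt{I(F)}\ \text{ if } I(F)<\infty,\qquad e_F=0\ \text{ if } I(F)=\infty .$$

With $h(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$, consider the neighborhoods

$$\mathscr H_n(F;c)=\{G\in\mathscr S: h(F,G)\le c/\sqrt n\},\qquad \mathscr N(F;\eta)=\{G\in\mathscr S:\|G-F\|_\infty\le\eta\}.$$

Since $\|G-F\|_\infty\le h(F,G)$, the second contains the first for large $n$.

Fix $1\le p\le\infty$ and a continuous nondecreasing $g:[0,\infty)\to[0,\infty)$ with $g(z)\le Ae^{Az}$ for some $A$. Write $\|y\|_{p,G}$ for the $L_p(G)$ norm if $p<\infty$, and for $\sup_x|y(x)|$ if $p=\infty$. An estimator $\tilde F_n$ is a jointly measurable function of $x$ and the data, bounded and right continuous in $x$. Its risk is

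$$R_n(\tilde F_n,G)=E_G\,g\big(\sqrt n\,\|\tilde F_n-G\|_{p,G}\big).$$

Kolmogorov type losses correspond to $p=\infty$, and Cramér–von Mises loss to $p=2$, $g(z)=z^2$.

Let $B$ be a Brownian bridge, let $W(u)=\frac12\{B(u)-B(1-u)\}$, and let $Z$ be standard normal and independent of $W$. Put

$$R(F)=E\,g\big(\|W\circ F+Ze_F\|_{p,F}\big).$$

The first theorem is the bound of Millar (1979) and Lo (1985), in the form that we need. It is not new in substance.

**THEOREM 1.** *For every $F\in\mathscr S$ and every sequence of estimators,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{G\in\mathscr H_n(F;c)}R_n(\tilde F_n,G)\ge R(F).$$

*If $F$ is continuous, the supremum may be restricted to continuous $G$.*

We now construct the estimator. Let $P_n$ be the empirical measure and $\mathbb F_n$ the e.d.f. The e.d.f. symmetrized about $t$ is

$$S_t(x)=\tfrac12\{\mathbb F_n(x)+1-\mathbb F_n((2t-x)-)\}.$$

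With $\varepsilon=n^{-1/2}\log n$, define the set of plausible centers

$$T_n=\Big\{t:\ \big|\sqrt{P_n(J)}-\sqrt{P_n(2t-J)}\big|\le3\varepsilon\ \text{ for all intervals } J\Big\}.$$

This test of a center is taken from Compton and Valiant (2025); an unweighted version goes back to Schuster and Narvarte (1973). The set $T_n$ is closed. Indeed, a violated inequality is also violated by an open interval with no $X_i$ or $2t-X_i$ as an endpoint, and so stays violated near $t$.

Let $t_-=\min T_n$ and $t_+=\max T_n$. Both are among the averages $(X_i+X_j)/2$. Let $K=\lceil n^{1/10}\rceil$, and let $J_1,\dots,J_K$ be the right-closed cells cut out by the sample quantiles $x_j=\mathbb F_n^{-1}(j/K)$, $0<j<K$. Put

$$H_\lambda=(1-\lambda)S_{t_-}+\lambda S_{t_+},\qquad Q(\lambda)=\sum_{j=1}^K\{H_\lambda(J_j)-P_n(J_j)\}^2 .$$

Our estimator is the minimum chi-square mixture

$$\hat F_n=H_{\hat\lambda},\qquad \hat\lambda=\text{the least minimizer of } Q \text{ on } [0,1]. \tag{1.1}$$

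If $T_n$ is empty or unbounded, we put $\hat F_n=\mathbb F_n$. Thus $\hat F_n$ is a d.f., is location and scale equivariant, and does not depend on $p$ or $g$.

For absolutely continuous $y$ on $[0,1]$ write $|y|_*^2=\int_0^1y'^2$, and let

$$\Psi=\{\psi\ge0:\ \psi(0)=0,\ \psi(u)=\psi(1-u),\ |\psi|_*\le1\}.$$

This is a compact subset of $C[0,1]$. The next theorem describes the error of $\hat F_n$ for all symmetric d.f.'s at once.

**THEOREM 2.** *There are positive absolute constants $C,c_0,n_0$ with the following property. For each $n\ge n_0$ and $F\in\mathscr S$ there are a nonrandom $\psi=\psi_{n,F}\in\Psi$, and a probability space carrying the sample, the pair $(W,Z)$ and a random variable $\zeta$ lying between $0$ and $Z$, such that*

$$\big\|\sqrt n(\hat F_n-F)-(W+\zeta\psi)\circ F\big\|_\infty\le Cn^{-1/20}\log^2n$$

*with probability at least $1-C\exp(-c_0\log^2n)$.*

Our main result answers (I) and (II). Writing $\|\cdot\|_p$ for the norm of $L_p[0,1]$, put

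$$M=\max_{\psi\in\Psi}E\,g(\|W+Z\psi\|_p).$$

**THEOREM 3.** (i) *For every $F\in\mathscr S$,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{G\in\mathscr N(F;\eta)}R_n(\hat F_n,G)=R(F). \tag{1.2}$$

*Moreover, under any sequence $F_n\in\mathscr H_n(F;c)$, the process $\sqrt n(\hat F_n-F_n)$ converges weakly in the sup norm to $W\circ F+Ze_F$.*

(ii) *If $\mathscr C$ is $\mathscr S$ or $\mathscr S_c$, then*

$$\lim_{n\to\infty}\inf_{\tilde F_n}\sup_{G\in\mathscr C}R_n(\tilde F_n,G)=\lim_{n\to\infty}\sup_{G\in\mathscr C}R_n(\hat F_n,G)=\sup_{F\in\mathscr C}R(F). \tag{1.3}$$

*The common value is $M$ if $\mathscr C=\mathscr S_c$ or $p=\infty$.*

(iii) *If $g$ is not constant, then $Eg(\|W\|_p)<M<Eg(\|B\|_p)$.*

Part (i) strengthens the conclusion of Lo's Theorem 4(i) in three ways: $F$ is unrestricted, the loss may be unbounded, and the neighborhoods do not shrink with $n$. Part (ii) is the analogue of the Dvoretzky–Kiefer–Wolfowitz theorem. The outer terms in (iii) are the limiting risks on $\mathscr S_c$ of the symmetrized e.d.f. with known center and of the e.d.f.

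**COROLLARY.** *Let $p=2$, and let $F^*$ have density $1/(\pi\cosh x)$. Then*

$$M=R(F^*)=E\,g\big((\|W\|_2^2+Z^2/\pi^2)^{1/2}\big).$$

*For Cramér–von Mises loss, the value of (1.3) for both classes is $1/24+1/\pi^2\approx0.1430$.*

The mixture in (1.1) cannot be replaced by a single well-chosen center.

**THEOREM 4.** *For Cramér–von Mises loss, any estimators $\tilde\theta_n$ of the center and any $\eta>0$,*

$$\liminf_{n\to\infty}\sup_{G\in\mathscr N(F^*;\eta)}R_n(S_{\tilde\theta_n},G)\ge\frac1{24}+\frac{8\Phi(-1)}{\pi^2}>0.17,$$

*where $\Phi$ is the standard normal d.f. and the supremum includes discrete $G$. On the other hand, $R_n(\mathbb F_n,G)\le1/6$ for all $G\in\mathscr S$.*

Thus every estimator of the form considered by Schuster and Lo has, in the limit, a larger maximum Cramér–von Mises risk over $\mathscr S$ than the e.d.f. itself.

For (III), let $G_0$ denote the shape of $G$. Let $\hat\theta_n$ be the least point of $T_n$ nearest to $(1-\hat\lambda)t_-+\hat\lambda t_+$, or the sample median if $T_n$ is empty or unbounded.

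**THEOREM 5.** (i) *For every $F\in\mathscr S$, under any sequence $F_n\in\mathscr H_n(F;c)$ with centers $\theta_n$,*

$$\sqrt n\,\|S_{\hat\theta_n}(\cdot+\hat\theta_n)-S_{\theta_n}(\cdot+\theta_n)\|_\infty\to0\quad\text{in probability.}$$

(ii) *If $F\in\mathscr S$ and $I(F)<\infty$, then for all $\eta,z>0$ and all estimators $\tilde F_{0n}$,*

$$\liminf_{n\to\infty}\sup_{G\in\mathscr N(F;\eta)}P_G\{\sqrt n\|\tilde F_{0n}-G_0\|_\infty>z\}\ge\Phi(-z/\|e_F\|_\infty).$$

**REMARK 1.** If the center $\theta$ is known, the sup-norm error of $S_\theta$ is half that of the e.d.f. of the $|X_i-\theta|$. By Massart's (1990) inequality, the probability in (ii) is then at most $2e^{-8z^2}$ for all $G$ and $n$. For the double exponential law $\|e_F\|_\infty=1/2$, and at $z=1$ the two bounds are $\Phi(-2)>0.022$ and $2e^{-8}<0.0007$. Hence adaptation for the shape is not possible uniformly over $\mathscr S$.

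**REMARK 2.** In the decomposition $\|B\|_2^2=\sum_k Z_k^2/(k\pi)^2$ of Durbin and Knott (1972), $\|W\|_2^2$ is the sum over even $k$. A known center therefore removes all the odd components. By the Corollary, ignorance of the center restores, in the worst case, exactly the first one.

**REMARK 3.** We have no closed form for $M$ when $p=\infty$, and we do not determine the global minimax risk for the shape. The exponent $1/20$ in Theorem 2 has not been optimized.

## 2. Proofs of theorems.

The proofs of Theorem 1 and Lemma 1 are routine and are given in the Appendix. We write

$$L=\log n,\qquad r=5\varepsilon,\qquad \tau=L^{3/2}n^{-1/4},\qquad \delta=L^2n^{-1/20},$$

and take $n$ so large that $r<1$. Each of $\sqrt n\,r^{3/2}$, $L\sqrt r$ and $L^2/\sqrt n$ is $O(\tau)$. Until the end of the proof of Theorem 2, all constants are absolute and all remainders are uniform in $x$.

Let $V(u)=\frac12\{B(u)+B(1-u)\}$. Then $B=V+W$, and $V$ and $W$ are independent. For a d.f. $F$ with law $P$, put

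$$\Delta_s(x)=F(x+s)-F(x),\qquad \rho(s)=\sup_J\big|\sqrt{P(J+s)}-\sqrt{P(J)}\big|,$$

where $J$ ranges over intervals. The function $\rho$ is even.

**LEMMA 1.** *For $n\ge n_0$, a sample from any $F$ and a bridge $B$ can be defined on one space so that, on an event $\Omega_n$ of probability at least $1-Ce^{-c_0L^2}$,*

$$\|\sqrt n(\mathbb F_n-F)-B\circ F\|_\infty\le L^2/(6\sqrt n), \tag{2.1}$$

$$|B(u)-B(v)|\le L|u-v|^{1/2}/6+L^2/(6\sqrt n)\quad\text{for all }u,v, \tag{2.2}$$

$$\big|\sqrt{P_n(J)}-\sqrt{P(J)}\big|\le\varepsilon\quad\text{for all intervals }J. \tag{2.3}$$

The next lemma takes the place of differentiability. It says that any d.f. is nearly linear along the shifts that intervals cannot detect.

**LEMMA 2.** *Let $F$ be any d.f. and let $0<q\le1$. If $\rho(s)\le q$ and $\rho(s')\le q$, then*

(a) $\|\Delta_s\|_\infty\le2q$;

(b) $|\Delta_s(x)-\Delta_s(x')|\le2q|F(x)-F(x')|^{1/2}+q^2$ *for all $x,x'$;*

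(c) $\|s'\Delta_s-s\Delta_{s'}\|_\infty\le4(|s|+|s'|)q^{3/2}$.

**PROOF.** For any interval $J$,

$$|P(J+s)-P(J)|\le q\big(\sqrt{P(J+s)}+\sqrt{P(J)}\big)\le\min\big(2q,\ 2q\sqrt{P(J)}+q^2\big).$$

The choices $J=(-\infty,x]$ and $J=(x',x]$ give (a) and (b). For (c) we use the identity

$$\int_0^{s'}\Delta_s(x+y)\,dy=\int_0^{s}\Delta_{s'}(x+y)\,dy .$$

Both sides equal $\Gamma(x+s+s')-\Gamma(x+s)-\Gamma(x+s')+\Gamma(x)$, where $\Gamma$ is a primitive of $F$. For $y$ between $0$ and $s'$, monotonicity and (a) give $|F(x+y)-F(x)|\le2q$. By (b), $|\Delta_s(x+y)-\Delta_s(x)|\le4q^{3/2}$. So the left side is within $4|s'|q^{3/2}$ of $s'\Delta_s(x)$. Likewise the right side is within $4|s|q^{3/2}$ of $s\Delta_{s'}(x)$. □

**PROOF OF THEOREM 2.** By equivariance we may take the center to be $0$. We work on $\Omega_n$. Since $P(2t-J)=P(J-2t)$, (2.3) gives

$$\{t:\rho(2t)\le\varepsilon\}\subset T_n\subset\{t:\rho(2t)\le r\}. \tag{2.4}$$

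In particular $0\in T_n$. Since $B$ is continuous, (2.1) also holds for left limits. As $F((2t-x)-)=1-F(x-2t)$, we have, uniformly in $t$,

$$\sqrt n(S_t-F)(x)=\tfrac12\{B(F(x))-B(1-F(x-2t))\}+\tfrac12\sqrt n\,\Delta_{-2t}(x)+O(L^2/\sqrt n). \tag{2.5}$$

The set $\{s\ge0:\rho(s)\le r\}$ is bounded because $r<1$. Fix a nonrandom member $\sigma$ of it which is at least half its supremum. By (2.4), $T_n\subset[-\sigma,\sigma]$.

If $\sigma=0$, then $\hat F_n=S_0$, and (2.5) proves the theorem with $\psi=0$. (Whenever $\psi=0$, we take $\zeta=0$ and $Z=2V(1/2)$.) Assume from now on that $\sigma>0$, and put $d=\sqrt n\,\Delta_\sigma\ge0$. By Lemma 2(a), every atom of $F$ has mass at most $2r$.

*Step 1: linearization.* Let $t\in T_n$. By Lemma 2, $\|\Delta_{-2t}\|_\infty\le2r$ and

$$\tfrac12\sqrt n\,\Delta_{-2t}=-(t/\sigma)d+O(\tau). \tag{2.6}$$

Thus (2.5) and (2.2) give $\sqrt n(S_t-F)=W\circ F-(t/\sigma)d+O(\tau)$. Put

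$$a=a(\lambda)=-\{(1-\lambda)t_-+\lambda t_+\}/\sigma .$$

As $\lambda$ ranges over $[0,1]$, $a$ ranges over an interval $\mathscr A$ with $0\in\mathscr A\subset[-1,1]$. Uniformly in $\lambda$,

$$\sqrt n(H_\lambda-F)=W\circ F+ad+O(\tau),\qquad \sqrt n(\mathbb F_n-H_\lambda)=V\circ F-ad+O(\tau). \tag{2.7}$$

*Step 2: passage to the quantile scale.* By Lemma 2(b),

$$|d(x)-d(x')|\le CL|F(x)-F(x')|^{1/2}+C\tau .$$

By symmetry, $d(x)$ is the left limit of $d$ at $-x-\sigma$. The left limit of $F$ at that point is $1-F(x+\sigma)=1-F(x)+O(r)$. Hence also

$$|d(x)-d(x')|\le CL|1-F(x)-F(x')|^{1/2}+C\tau .$$

Both bounds extend to $x'=\pm\infty$, where $d=0$.

Let $\xi_j=F^{-1}(j/K)$ for $0<j<K$, with $\xi_0=-\infty$ and $\xi_K=\infty$. Then $|F(\xi_j)-j/K|\le2r$. By a *polygon* we mean a continuous function on $[0,1]$ which vanishes at $0$ and $1$ and is linear between the points $j/K$. Every polygon satisfies $\|y\|_\infty\le|y|_*\le2K\|y\|_\infty$. Let $\varphi$ be the polygon with

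$$\varphi(j/K)=\tfrac12\{d(\xi_j)+d(\xi_{K-j})\}.$$

It is nonrandom, nonnegative and symmetric about $1/2$. The two bounds above give

$$|d(x)-\varphi(j/K)|\le CL|F(x)-j/K|^{1/2}+C\tau\quad\text{for all }x,j. \tag{2.8}$$

Applying (2.8) at the two grid points adjacent to $F(x)$, we obtain

$$\|d-\varphi\circ F\|_\infty\le CLK^{-1/2}+C\tau\le C\delta/L. \tag{2.9}$$

*Step 3: the choice of $\lambda$.* We have $\mathbb F_n(x_j-)\le j/K\le\mathbb F_n(x_j)$. Together with (2.3) and the bound on the atoms, this gives $|F(x_j)-j/K|\le3r$. By (2.2), (2.7) and (2.8),

$$\sqrt n(\mathbb F_n-H_\lambda)(x_j)=V(j/K)-a\varphi(j/K)+O(\tau).$$

The polygon with the values on the left has squared norm $nKQ(\lambda)$. Let $v$ be the polygon interpolating $V$, and put $N(a)=|v-a\varphi|_*$. Then, uniformly in $\lambda$,

$$\{nKQ(\lambda)\}^{1/2}=N(a(\lambda))+O(K\tau).$$

Let $\hat a=a(\hat\lambda)$, and let $a^*$ minimize $N$ on $\mathscr A$. Then $N(\hat a)\le N(a^*)+CK\tau$. Also $N(a^*)\le|v|_*\le CL\sqrt K$, by (2.2). Since $a^*\varphi$ is the projection of $v$ on a convex set containing $\hat a\varphi$,

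$$|(\hat a-a^*)\varphi|_*^2\le N(\hat a)^2-N(a^*)^2\le CLK^{3/2}\tau\le C\delta^2 .$$

If $|\varphi|_*\le\delta$, take $\psi=0$. Otherwise put

$$\psi=\varphi/|\varphi|_*,\qquad Z=\int_0^1\psi'\,dV,\qquad \zeta=a^*|\varphi|_* .$$

Then $\psi\in\Psi$. Because $\psi'$ is odd about $1/2$, we have $Z=\int\psi'\,dB$, which is standard normal. As a function of $V$, it is independent of $W$. Since $\psi$ is a polygon, $Z=\int\psi'v'$. Therefore $\zeta$ is the point of the interval $|\varphi|_*\mathscr A$ nearest to $Z$, and so it lies between $0$ and $Z$. (Off $\Omega_n$ put $\zeta=0$.) In either case, (2.9) gives

$$\hat a\,d=\zeta\,\psi\circ F+O(\delta). \tag{2.10}$$

The theorem follows from (2.7) and (2.10). □

For a sequence $F_n$, we attach the subscript $n$ to the objects of this proof. The next two lemmas identify the limits of $\psi_n=\psi_{n,F_n}$.

**LEMMA 3.** *Let $F_n,F\in\mathscr S$ and $\|F_n-F\|_\infty\to0$. Every subsequence has a further subsequence along which $\psi_n$ converges uniformly to some $\psi\in\Psi$ with $\psi\circ F=\gamma e_F$, $0\le\gamma\le1$.*

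**PROOF.** By compactness we may assume that $\psi_n\to\psi$. Suppose that $\psi\circ F\not\equiv0$, since otherwise $\gamma=0$ will do. Then $\psi_n\ne0$ eventually. Put $\kappa_n=\sqrt n/|\varphi_n|_*$. Since $|\varphi_n|_*>\delta$, (2.9) shows that

$$\kappa_n\{F_n(\cdot+\sigma_n)-F_n\}\to\psi\circ F\quad\text{uniformly.}$$

Also $\|F_n(\cdot+\sigma_n)-F_n\|_\infty\le2r\to0$. This forces $F$ to be continuous and $\sigma_n$ to tend to $0$. Integration over $[a,b]$ yields

$$\kappa_n\sigma_n\{F(b)-F(a)+o(1)\}=\kappa_n\int_0^{\sigma_n}\{F_n(b+y)-F_n(a+y)\}\,dy\to\int_a^b\psi(F(x))\,dx .$$

A large interval shows that $\kappa_n\sigma_n\to\beta\in(0,\infty)$. Arbitrary intervals then show that $F$ has density $f=\psi\circ F/\beta$.

By a change of variable, $f(x)=\beta^{-1}\int_{-\infty}^x\psi'(F)f\,dy$. So $f$ is absolutely continuous and $I(F)=|\psi|_*^2/\beta^2$. Hence $\psi\circ F=|\psi|_*\,e_F$. □

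**LEMMA 4.** *Let $F\in\mathscr S$, $I=I(F)<\infty$ and $F_n\in\mathscr H_n(F;c)$. Then $\psi_n\circ F_n\to e_F$ uniformly, $P(\zeta_n=Z)\to1$, and $\sup_{|s|\le\sigma_n}\rho_n(s)=O(\varepsilon)$.*

**PROOF.** Since $\|(\sqrt f)'\|_{L_2}=\sqrt I/2$,

$$\rho_n(s)\le h(F_n,F_n(\cdot+s))\le|s|\sqrt I/2+2c/\sqrt n. \tag{2.11}$$

Put $s_n=\varepsilon/\sqrt I$. For large $n$ we have $\rho_n(s)\le\varepsilon$ whenever $|s|\le s_n$. Hence $\sigma_n\ge s_n/2$, and $\sqrt n\sigma_n\to\infty$. By (2.4), on $\Omega_n$ the interval $\mathscr A_n$ contains $\pm s_n/(2\sigma_n)$.

As in Lemma 3, $\sigma_n\to0$. Since $f$ is uniformly continuous and $\|F_n-F\|_\infty=o(\sigma_n)$,

$$\{F_n(\cdot+\sigma_n)-F_n\}/\sigma_n\to f\quad\text{uniformly.}$$

By Lemma 2(a), $\sigma_n=O(\varepsilon)$, and (2.11) gives the last assertion.

By (2.9), $\varphi_n\circ F_n/(\sqrt n\sigma_n)\to f$ uniformly. Therefore $|\varphi_n|_*\ge(1+o(1))\sqrt n\sigma_n\|f\|_\infty$. So $\psi_n\neq0$ eventually, and the interval $|\varphi_n|_*\mathscr A_n$ expands to the whole line. This proves that $P(\zeta_n=Z)\to1$.

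Finally, $\psi_n\circ F_n=\beta_n(f+o(1))$, where $\beta_n=\sqrt n\sigma_n/|\varphi_n|_*$ is bounded. Lemma 3 gives $\limsup\beta_n\le I^{-1/2}$.

For the reverse inequality, let $P$ be the law of $F_n$ and let $D_j=(\xi_{j-1},\xi_j]$. Both $P(D_j)$ and $P(D_j+\sigma_n)$ are at most $1/K+4r$. Averaging a polygon with its mirror image does not increase its norm, so

$$|\varphi_n|_*^2\le nK\sum_j\{P(D_j+\sigma_n)-P(D_j)\}^2\le4n(1+4Kr)\,h(F_n,F_n(\cdot+\sigma_n))^2 .$$

By (2.11), this is at most $(1+o(1))n\sigma_n^2I$. Thus $\beta_n\to I^{-1/2}$. □

**LEMMA 5.** (a) *For $\psi\in\Psi$, every sample path of $z\mapsto\|W+z\psi\|_p$ is even and nondecreasing in $|z|$.*

(b) *If $F\in\mathscr S$ and $I(F)<\infty$, then $e_F=\psi_F\circ F$ for some $\psi_F\in\Psi$. Moreover, $M=\sup\{R(F):F\in\mathscr S,\ I(F)<\infty\}$.*

(c) *Put $Y_n(G)=\max_\pm\|(W\pm Z\psi_{n,G})\circ G\|_{p,G}$. Uniformly in $G\in\mathscr S$,*

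$$R_n(\hat F_n,G)\le Eg(Y_n(G))+o(1).$$

**PROOF.** (a) The function is convex. It is even because $W$ is odd and $\psi$ is even about $1/2$.

(b) Take $\psi_F(u)=I(F)^{-1/2}\int_0^u(f'/f)(F^{-1}(w))\,dw$. Since $F$ is continuous, $R(F)=Eg(\|W+Z\psi_F\|_p)\le M$.

Conversely, given $\psi\in\Psi$ and $\alpha>0$, let $\psi^\alpha(u)=\psi(u)+\alpha\min(u,1-u)$. Define $F\in\mathscr S_c$ by $F^{-1}(u)=\int_{1/2}^u dw/\psi^\alpha(w)$. Then $f=\psi^\alpha\circ F$ and $I(F)=|\psi^\alpha|_*^2\le(1+\alpha)^2$. By (a),

$$R(F)\ge Eg(\|W+Z\psi^\alpha/(1+\alpha)\|_p).$$

Now let $\alpha\to0$.

(c) On $\Omega_n$, Theorem 2 and convexity bound the loss by $g(Y_n(G)+C\delta)$. Since $Y_n(G)\le\|W\|_\infty+|Z|$, dominated convergence shows that the term $C\delta$ changes the expectation by $o(1)$, uniformly in $G$.

For every sample, the definition of $T_n$ gives $\|\hat F_n-\mathbb F_n\|_\infty\le3\varepsilon$. The contribution of $\Omega_n^c$ to the risk is therefore at most

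$$An^{3A}\big\{E\exp(2A\sqrt n\|\mathbb F_n-G\|_\infty)\big\}^{1/2}P(\Omega_n^c)^{1/2}.$$

The expectation is bounded, by the Dvoretzky–Kiefer–Wolfowitz inequality. So this term tends to zero uniformly. □

**PROOF OF THEOREM 3, PART (i).** Theorem 1 gives "$\ge$" in (1.2). For "$\le$", it suffices to show that $\limsup R_n(\hat F_n,F_n)\le R(F)$ whenever $F_n\to F$ uniformly along a subsequence.

We first note that $\|y\circ F_n\|_{p,F_n}\to\|y\circ F\|_{p,F}$ for every $y\in C[0,1]$. Indeed, $y\circ F_n\to y\circ F$ uniformly. For $p<\infty$, moreover, $|y\circ F|^p$ is a uniform limit of linear combinations of indicators of intervals.

Along a further subsequence as in Lemma 3, we therefore have

$$Y_n(F_n)\to\max_\pm\|W\circ F\pm\gamma Ze_F\|_{p,F}\le\|W\circ F+Ze_F\|_{p,F}.$$

The inequality is trivial if $e_F=0$, and follows from Lemma 5(a), (b) otherwise. Lemma 5(c) and dominated convergence now give (1.2).

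The weak convergence follows from Theorem 2, together with Lemma 3 if $I(F)=\infty$ and Lemma 4 if $I(F)<\infty$.

**PROOF OF PART (ii).** Apply Theorem 1 to estimators whose maximum risk is within $1/n$ of the infimum. It shows that the lower limit of the minimax risk is at least $\sup_{\mathscr C}R$.

For the upper bound we use Lemma 5(c). If $\psi_{n,G}=0$, then $Eg(Y_n(G))\le R(G)$ by Lemma 5(a), (b). If $\psi_{n,G}\ne0$, the atoms of $G$ have mass at most $2r$, so $|G(G^{-1}(u))-u|\le2r$ for all $u$. Hence

$$Y_n(G)\le\|W+Z\psi_{n,G}\|_p+\sup_{|u-w|\le2r}|W(u)-W(w)|+|Z|\sqrt{2r}.$$

It follows that $Eg(Y_n(G))\le M+o(1)$, uniformly over such $G$. Since $M\le\sup_{\mathscr C}R$ by Lemma 5(b), this proves (1.3).

If $I(F)=\infty$, and either $F$ is continuous or $p=\infty$, then $R(F)\le Eg(\|W\|_p)\le M$. With Lemma 5(b), this identifies the value.

**PROOF OF PART (iii).** Let $X$ and $Y$ be independent centered Gaussian elements of $C[0,1]$, with $Y\not\equiv0$, and let $z>0$. Anderson's (1955) inequality says that $P(\|X+y\|_p\le z)\le P(\|X\|_p\le z)$ for every $y$. The right side is positive, while the left side tends to zero as $\|y\|_p\to\infty$. Since $\|Y\|_p$ is unbounded,

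$$P(\|X+Y\|_p>z)>P(\|X\|_p>z).$$

Integration with respect to $dg(z)$ gives $Eg(\|X+Y\|_p)>Eg(\|X\|_p)$.

By Lemma 5(a), $M$ is attained at some $\psi$ with $|\psi|_*=1$. Put $Z=\int\psi'\,dV$. Then $EZV(u)=\psi(u)$, so $W$, $Z$ and $V-Z\psi$ are independent. Apply the inequality first with $(X,Y)=(W,Z\psi)$, and then with $(X,Y)=(W+Z\psi,\,V-Z\psi)$. □

**PROOF OF THE COROLLARY.** By parity, $\|W+Z\psi\|_2^2=\|W\|_2^2+Z^2\|\psi\|_2^2$. Wirtinger's inequality gives $\|\psi\|_2\le1/\pi$ on $\Psi$, with equality for $\psi(u)=\sqrt2\sin(\pi u)/\pi$. This function is $\psi_{F^*}$, because the density of $F^*$ is $\sin(\pi F^*)/\pi$ and $I(F^*)=1/2$.

For $u\le1/2$ we have $EW(u)^2=u(1-2u)/2$, so $E\|W\|_2^2=1/24$. Finally, for Cramér–von Mises loss, every $F$ with $I(F)=\infty$ has $R(F)\le\max_uEW(u)^2=1/16<M$. □

**PROOF OF THEOREM 4.** Let $X\sim F^*$ and $b=4/\sqrt{nI(F^*)}$. For an integer $j$, let $G_j$ be the law of $X+jb/2$ rounded to the nearest point of $b\mathbb Z$. Then $G_j$ is symmetric about $jb/2$, and $G_j\to F^*$ uniformly for fixed $j$.

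For data in $b\mathbb Z$, the functions $S_t$ and $S_{kb/2}$ agree on $b\mathbb Z$ when $k=\lceil2t/b\rceil$. So we may assume that $\tilde\theta_n=kb/2$ for an integer-valued statistic $k$.

Fix $j$, put $l=k-j$, and let $\Lambda_n=n\|S_{kb/2}-G_j\|^2_{2,G_j}$. Apply (2.5) to $G_j$, measuring $t$ from its center. For each fixed $l$, the term $\frac12\sqrt n\Delta_{-lb}$ converges uniformly to $-2le_{F^*}$. Hence, for any fixed $m$, uniformly in $|l|\le m$,

$$\Lambda_n=\|W\|_2^2+4l^2/\pi^2+o_P(1).$$

For $|l|>m$, monotonicity of $\Delta_s$ in $s$ gives $\Lambda_n^{1/2}\ge2m/\pi-\|B\|_\infty-o_P(1)$. Since $m$ is arbitrary,

$$\big(\|W\|_2^2+4\pi^{-2}1\{k\ne j\}-\Lambda_n\big)^+\to0$$

in probability. The convergence also holds in mean, because the expression is at most $\|W\|_2^2+1$. Thus

$$R_n(S_{\tilde\theta_n},G_j)\ge1/24+4\pi^{-2}P_{G_j}(k\ne j)-o(1).$$

The statistic $k$ is a function of the unrounded sample. By local asymptotic normality, the unrounded experiments indexed by $|j|\le m$ converge to the experiment $\{N(2j,1):|j|\le m\}$. There the least average probability of misidentifying $j$ is $4m\Phi(-1)/(2m+1)$. Letting $m\to\infty$ proves the lower bound.

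For the e.d.f., put $\phi(u)=u(1-u)$. By symmetry,

$$R_n(\mathbb F_n,G)=\int\phi(G)\,dG=\int\tfrac12\{\phi(G(x))+\phi(G(x-))\}\,dG(x).$$

This is at most $\int_0^1\phi=1/6$, since $\phi$ is concave. □

**PROOF OF THEOREM 5.** (i) In the computations we translate $F_n$ to have center $0$, and we work on $\Omega_n$. Put $t=\hat\theta_n$. If $\sigma_n=0$, then $t=0$ and there is nothing to prove. Otherwise $|t|\le2|\hat a|\sigma_n$, because $0\in T_n$. We have $\|\Delta_{\pm t}\|_\infty\le\|\Delta_{-2t}\|_\infty\le2r$. So (2.5) and (2.2) give

$$\sqrt n\{S_t(x+t)-S_0(x)\}=\tfrac12\sqrt n(\Delta_t+\Delta_{-t})(x)+O(\tau).$$

If $I(F)=\infty$, then (2.6) and (2.10) give

$$\sqrt n\|\Delta_{-2t}\|_\infty\le4|Z|\,\|\psi_n\circ F_n\|_\infty+C\delta ,$$

which tends to zero in probability by Lemma 3. If $I(F)<\infty$, then $\rho_n(t)=O(\varepsilon)$ by Lemma 4. Lemma 2(c), with $s=t$ and $s'=-t$, gives $\sqrt n\|\Delta_t+\Delta_{-t}\|_\infty=O(\tau)$.

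(ii) Take the center of $F$ to be $0$. Fix $a>4z/\|f\|_\infty$, and put $b=a/\sqrt n$. Let $G$ and $G'$ be obtained by rounding $F$ and $\frac12\{F+F(\cdot-b)\}$ to $b\mathbb Z$. They are symmetric about $0$ and $b/2$ respectively, and both converge uniformly to $F$.

The shape $G_0$ has an atom of mass $b(\|f\|_\infty+o(1))$ in $b\mathbb Z$, whereas $G_0'$ is carried by $b\mathbb Z+b/2$. Hence $\sqrt n\|G_0-G_0'\|_\infty>2z$ for large $n$. An estimator therefore yields a test of $G$ against $G'$ which is correct whenever the estimation error is at most $z/\sqrt n$.

The path $s\mapsto\frac12\{F+F(\cdot-s)\}$ is differentiable in quadratic mean at $0$, with score $-f'/(2f)$. So even with the unrounded sample, the least average error probability of a test tends to $\Phi(-a\sqrt{I(F)}/4)$. Let $a\downarrow4z/\|f\|_\infty$. □

## APPENDIX

**PROOF OF LEMMA 1.** Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, and let $\alpha_n$ be the uniform empirical process. By the theorem of Komlós, Major and Tusnády (1975), there is a construction with

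$$P\{\sqrt n\|\alpha_n-B\|_\infty>C_1\log n+z\}\le C_2e^{-C_3z}\quad\text{for all }z>0,$$

where the $C_i$ are absolute constants. Taking $z=L^2/12$ gives (2.1) for large $n$.

By Gaussian tail bounds and the reflection principle, the following two statements hold outside an event of probability $Cn^2e^{-cL^2}$, for an absolute $c>0$. First, $|B(i/n)-B(j/n)|\le L(|i-j|/n)^{1/2}/6$ for all $i,j$. Second, $B$ oscillates by at most $L/\sqrt n$ on each interval $[i/n,(i+1)/n]$. These imply (2.2) for large $n$.

Put $x=\sqrt{P_n(J)}$ and $y=\sqrt{P(J)}$. By (2.1) and (2.2), $|x^2-y^2|\le\varepsilon(y+\varepsilon)/2$. If $|x-y|>\varepsilon$, then $x+y\ge\max(y,\varepsilon)\ge(y+\varepsilon)/2$, which contradicts this bound. So (2.3) holds. □

**PROOF OF THEOREM 1.** We use the following form of the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 25.21). Let an $\mathbb R^k$-valued functional be differentiable at $F$ relative to a linear tangent set, and let $\Sigma$ be the covariance matrix of its efficient influence function. Let $\ell$ be subconvex. Then for any sequence of estimators, the supremum over finite sets of scores of the lower limit of the maximum normalized risk, taken along the corresponding paths at time $n^{-1/2}$, is at least $\int\ell\,dN(0,\Sigma)$.

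Take the center of $F$ to be $0$. Let $\chi$ be bounded and even with $\int\chi\,dF=0$. Let $\alpha$ be real, with $\alpha=0$ if $I(F)=\infty$. Let $G_s$ be the law $(1+s\chi)\,dF$ translated by $s\alpha$.

These paths lie in $\mathscr S$, and in $\mathscr S_c$ if $F$ is continuous. They are differentiable in quadratic mean with scores $\chi-\alpha f'/f$. At $s=n^{-1/2}$, any finite number of them lie in $\mathscr H_n(F;c)$ for some $c$ and all large $n$.

The projection of $1\{X\le x\}-F(x)$ on the closed span of these scores is

$$\tfrac12\big(1\{X\le x\}+1\{-X\le x\}\big)-F(x)+\frac{f(x)}{I(F)}\,\frac{f'}{f}(X),$$

the last term being absent if $I(F)=\infty$. As a process in $x$, this has the covariance of $Y=W\circ F+Ze_F$. For a finite signed measure $\nu$, the functional $\int G\,d\nu$ is the mean of a bounded function. It is therefore differentiable, and its efficient influence function is the $\nu$-integral of the expression above.

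We choose measures $\nu_1,\nu_2,\dots$ that recover the norm. For $p=\infty$, they are the point masses at the rationals. For $p<\infty$, take $d\nu_i=w_i\,dF$, where the $w_i$ are bounded, have norm less than $1$ in the dual of $L_p(F)$, and satisfy $\sup_i|\int y\,d\nu_i|=\|y\|_{p,F}$ for all $y\in L_p(F)$. If $I(F)<\infty$, we also take each $w_i$ with compact support in $\{f>0\}$. Such a sequence exists because $L_p(F)$ is separable.

For $p<\infty$, the ratio $dG_s/dF$ tends to $1$ uniformly on the support of each $w_i$. So in all cases, for fixed $k$ and finitely many paths, Hölder's inequality gives

$$\|y\|_{p,G_s}\ge\max_{i\le k}\Big|\int y\,d\nu_i\Big|$$

for all bounded measurable $y$ and all small $s$.

Apply the quoted theorem to the functional $(\int G\,d\nu_i)_{i\le k}$, with $\ell(z)=g(\max_i|z_i|)$. It shows that the left side in Theorem 1 is at least $Eg(\max_{i\le k}|\int Y\,d\nu_i|)$. As $k\to\infty$, this increases to $R(F)$. □
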